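\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cop}{\mathcal{COP}}
\newcommand{\cp}{\mathcal{CP}}
\newcommand{\ca}{\mathcal A}
\newcommand{\cb}{\mathcal B}
\newcommand{\cc}{\mathcal C}
\newcommand{\cd}{\mathcal D}
\newcommand{\ch}{\mathcal H}
\newcommand{\cl}{\mathcal L}
\newcommand{\cv}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ULD}{\mathrm{ULD}}
\newcommand{\PiP}{\Pi_2^{\mathrm P}}
\newcommand{\DeP}{\Delta_2^{\mathrm P}}

\begin{document}
\title{The complexity of uniform LP duality for copositive and completely positive systems}
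\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A consistent conic system yields uniform LP duality if the Lagrange dual problem attains the primal optimal value whenever this value is finite. A semidefinite system has this property as soon as its feasible set has an interior point.

We prove that for copositive systems with rational data, deciding uniform LP duality is $\PiP$-complete for every fixed number $n\ge2$ of variables and $\DeP$-complete for $n=1$. Hardness persists when the feasible set is a polytope with a known interior point. For bounded feasible sets, the property is shown to be equivalent to a Lipschitz error bound.

For completely positive systems we prove a universality theorem. Every such system with a nonempty bounded feasible set can be rewritten, in the same variables and with quadratic growth of the order, so that the dual problem has no optimal solution for any nonzero cost vector. In contrast to the copositive case, finitely many linear inequalities cannot in general repair the system. When the number of variables is part of the input, deciding uniform LP duality for completely positive systems is $\forall\R$-hard.
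\end{abstract}

\section{Introduction}

Copositive and completely positive programming are the two mutually dual classes of conic problems over the cone $\cop^p$ of copositive matrices and the cone $\cp^p$ of completely positive matrices. They give exact convex formulations of many nonconvex problems, including mixed-binary quadratic programs \cite{Burer}. Testing membership is coNP-complete for the first cone \cite{MK} and NP-hard for the second \cite{DG}.

A convex formulation is useful largely because a dual solution certifies optimality. Without a constraint qualification, such a solution need not exist. A constraint system yields \emph{uniform LP duality} if it exists for every cost vector with a finite optimal value. Duffin, Jeroslow and Karlovitz \cite{DJK} studied this property for linear semi-infinite systems and showed that it amounts to the closedness of a cone generated by the data. For conic systems it is thus an instance of the classical question of when a linear image of a closed convex cone is closed.

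Pataki \cite{Pataki} gave a condition at a single maximum slack that is necessary for uniform LP duality, and sufficient when the cone is nice. He deduced that for semidefinite systems both the property and its failure have short certificates in the real number model. Liu and Pataki \cite{LP} characterized closedness for arbitrary cones in terms of facial reduction sequences.

The copositive cone is not nice. Kostyukova, Tchemisova and Dudina \cite{KTD} showed that Pataki's condition is not sufficient for it, and found an exact criterion based on immobile indices. Their criterion consists of a condition I), which is equivalent to Pataki's, and an additional condition II). Both are finite lists of inclusions. Their results also show that every consistent copositive system acquires uniform LP duality once finitely many valid linear inequalities are appended.

Two questions arise from that work. The lists in the criterion can be exponentially long, and they refer to immobile indices and faces of the feasible set that are not part of the data. Is there a short criterion, as in the semidefinite case? And does the finite theory extend to completely positive systems, which are the ones that appear in Burer's reformulation?

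The aim of this paper is to answer both questions. The answer to the first is negative unless the polynomial hierarchy collapses, and the answer to the second is negative unconditionally. Below, $n$ is the number of variables, and the order $p$ is always part of the input.

\begin{itemize}
\item For rational copositive systems, deciding uniform LP duality is $\PiP$-complete for every fixed $n\ge2$ and $\DeP$-complete for $n=1$ (Theorem \ref{T-complexity}). The hard instances have full-dimensional polytopes as feasible sets. Pataki's condition holds for all of them, so the difficulty lies entirely in condition II).

\item The upper bounds come from a criterion that uses only the data of the system (Theorem \ref{T-criterion}). Its proof also shows that a copositive system with a nonempty bounded feasible set yields uniform LP duality if and only if it has a Lipschitz error bound (Theorem \ref{T-error}).

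\item In a completely positive system with a nonempty bounded feasible set, any group of constraints can be rewritten so that it contributes nothing to any dual optimal solution (Theorem \ref{T-hide}). Hence finite repair by linear inequalities fails. With $n$ in the input, deciding uniform LP duality for these systems is hard for $\forall\R$, the universal theory of the reals (Theorem \ref{T-real}).
\end{itemize}

Several tools are borrowed. The vectors $b(k,t)$ of Section \ref{S-criterion}, and the splitting of the constraints into a compact part and a finite part, come from \cite{KTD}. Reduction along zeros of minimal support appears in \cite{Hild,KT}. The penalty for binary variables is of the kind used in \cite{Burer,MK}, the clique argument goes back to Motzkin and Straus \cite{MS}, and the squaring chain is adapted from \cite{SS}. Non-exposed faces of $\cp^p$ were constructed by Zhang \cite{Zhang} and Kostyukova \cite{Kost}; see also \cite{Nish}. What we need in addition is a polyhedral face whose smallest exposed superface has a whole completely positive cone as a direct summand.

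The paper is organized as follows. Section \ref{S-prelim} states the problem. The criterion is proved in Section \ref{S-criterion} and the complexity classification in Section \ref{S-complexity}. Section \ref{S-cp} treats completely positive systems. Section \ref{S-examples} gives examples, Section \ref{S-error} relates the results to error bounds, and Section \ref{S-concl} concludes. Two technical propositions are proved in the Appendix.

\section{Problem statement and preliminary results}\label{S-prelim}

Let $\mathcal S^p$ be the space of real symmetric $p\times p$ matrices with the inner product $A\bullet B=\operatorname{trace}(AB)$. Put $P=\{1,\dots,p\}$. Let $e_k$ be the standard basis vectors, $e$ the vector of ones, and $T=\{t\in\R^p_+:e^\top t=1\}$. The cones
$$\cop^p=\{Y\in\mathcal S^p:\ t^\top Yt\ge0\ \ \forall t\in\R^p_+\},\qquad \cp^p=\operatorname{conv}\{tt^\top:\ t\in\R^p_+\}$$
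are closed and dual to each other. A block diagonal matrix $Y\oplus Y'$ is copositive (completely positive) if and only if both blocks are.

A \emph{zero} of $Y\in\cop^p$ is a vector $t\in\R^p_+$ with $t^\top Yt=0$. A zero minimizes the quadratic form on $\R^p_+$, and hence
\begin{equation}\label{zero}
(Yt)_k=0\quad\forall k\in\supp t .
\end{equation}
The matrix is \emph{strictly copositive} if its only zero is $t=0$.

Let $K$ be $\cop^p$ or $\cp^p$, let $K^*$ be the other cone, and let $\ca(x)=A_0+\sum_{m=1}^nx_mA_m$ with $A_m\in\mathcal S^p$. Consider the pair of problems
\begin{align*}
{\bf P}:&\qquad \min\ c^\top x\quad\text{s.t. }\ \ca(x)\in K,\\
{\bf D}:&\qquad \max\ -U\bullet A_0\quad\text{s.t. }\ U\bullet A_m=c_m,\ m=1,\dots,n;\ \ U\in K^*.
\end{align*}
Their optimal values are denoted by $Val({\bf P})$ and $Val({\bf D})$, and the feasible set of $({\bf P})$ by $X$.

\begin{definition}
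A consistent system $\ca(x)\in K$ yields uniform LP duality if, for every $c$ with $Val({\bf P})>-\infty$, the problem $({\bf D})$ has an optimal solution and $Val({\bf D})=Val({\bf P})$.
\end{definition}

We identify affine functions on $\R^n$ with their coefficient vectors in $\R^{n+1}$, and write $\one$ for the constant function $1$. Define the convex cone
$$\cc:=\{U\bullet\ca(\cdot)+\mu\one:\ U\in K^*,\ \mu\ge0\}.$$
The following facts are standard.

\begin{lemma}\label{L-basic}
\begin{enumerate}
\item[(i)] The system is consistent if and only if $-\one\notin\operatorname{cl}\cc$. In this case $\operatorname{cl}\cc$ is the set of all affine functions that are nonnegative on $X$.
\item[(ii)] A consistent system yields uniform LP duality if and only if $\cc$ is closed.
\item[(iii)] Let $x^*$ be optimal in $({\bf P})$. A matrix $U\in K^*$ is feasible in $({\bf D})$ with value $Val({\bf P})$ if and only if $U\bullet\ca(x)=c^\top(x-x^*)$ for all $x\in\R^n$.
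\end{enumerate}
\end{lemma}
{\bf Proof.} The dual cone of $\cc$ is $\{(x_0,x):x_0\ge0,\ x_0A_0+\sum_m x_mA_m\in K\}$. It contains a point with $x_0>0$ if and only if $X\ne\emptyset$, and then it is the closed conic hull of $\{1\}\times X$. Passing to dual cones gives (i). Statement (ii) is \cite[Lemma 2]{Pataki}; see also \cite{DJK}. Statement (iii) follows by comparing coefficients. $\Box$

\begin{remark}\label{R-interior}
Suppose that $X$ has an interior point $x^*$. Then $\ca(x^*)$ is a maximum slack, and every linear combination of $A_0,\dots,A_n$ is a feasible direction of $K$ at $\ca(x^*)$. Hence condition (1) of \cite[Theorem 1]{Pataki} holds. For a nice cone, such as the semidefinite cone, this already gives uniform LP duality.
\end{remark}

We study the following decision problem.

\medskip\noindent
$\ULD(\cop)$: given rational $A_0,\dots,A_n\in\mathcal S^p$, decide whether the system $\ca(x)\in\cop^p$ is consistent and yields uniform LP duality.

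\medskip\noindent
Its restriction to a fixed $n$ is denoted by $\ULD_n(\cop)$, and $\ULD(\cp)$ is defined in the same way. By Lemma \ref{L-basic}, the answer is positive if and only if
\begin{equation}\label{yes}
\cc\ \text{ is closed and }\ -\one\notin\cc .
\end{equation}

Recall that $\DeP=\mathrm P^{\mathrm{NP}}$ and $\PiP=\mathrm{coNP}^{\mathrm{NP}}$. The class $\exists\R$ consists of the problems reducible to the existential theory of the reals, and $\forall\R$ consists of their complements. All reductions are polynomial-time many-one reductions.

\section{Necessary and sufficient conditions in terms of the data}\label{S-criterion}

In this section and the next, $K=\cop^p$. For $t\in\R^p$ and $k\in P$, define the affine functions
$$a(t):=t^\top\ca(\cdot)\,t,\qquad b(k,t):=e_k^\top\ca(\cdot)\,t .$$
The cone $\cc$ is generated by $\one$ and the functions $a(t)$, $t\in T$. We will use the identity
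\begin{equation}\label{expand}
a(t+\lambda\tau)=a(t)+\sum_{k\in P}(2\lambda t_k+\lambda^2\tau_k)\,b(k,\tau).
\end{equation}
For $S\subset P$, put
$$T_0:=\{\tau\in T:\ -a(\tau)\in\cc\},\qquad T_0(S):=\{\tau\in T_0:\ \supp\tau\subset S\}.$$
In a consistent system the elements of $T_0$ are immobile indices, that is, $a(\tau)$ vanishes on $X$. Unlike the full set of immobile indices, $T_0$ is found in one step of facial reduction.

Let $S(j)$, $j\in J$, be the inclusion-minimal sets $S$ with $T_0(S)\neq\emptyset$.

\begin{lemma}\label{L-unique}
For each $j\in J$, the set $T_0(S(j))$ consists of a single vector $\tau(j)$, and $\supp\tau(j)=S(j)$.
\end{lemma}
{\bf Proof.} By minimality, every element of $T_0(S(j))$ has support $S(j)$. Suppose that $\tau\ne\tau'$ are two such elements, and put $d=\tau'-\tau$. Then
$$a(\tau+sd)=(1-s)a(\tau)+s\,a(\tau')+s(s-1)a(d)\qquad\forall s\in\R .$$
The functions $a(\tau)$ and $a(\tau')$ belong to the subspace $L=\cc\cap(-\cc)$. The point $\tau+sd$ lies in $T$ for $s=1/2$ and for small $s<0$. These two choices give $-a(d)\in\cc$ and $a(d)\in\cc$, so $a(d)\in L$.

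Consequently, every point of $T$ on the line $\tau+\R d$ belongs to $T_0$. Since $e^\top d=0$, one of these points has a support strictly contained in $S(j)$. This contradicts minimality. $\Box$

\begin{theorem}\label{T-criterion}
For any system $\ca(x)\in\cop^p$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] The cone $\cc$ is closed.
\item[(ii)] For every $S\subset P$ with $T_0(S)\ne\emptyset$ and every $k\in P$, there exists $\tau\in T_0(S)$ such that $b(k,\tau)\in\cc$.
\item[(iii)] There exist a polyhedral cone $F$ and a compact convex set $W\subset\operatorname{conv}\{a(t):t\in T\}$ such that $\cc=\R_+W+F$ and $W\cap(-F)=\emptyset$.
\end{enumerate}
Here $W$ may be empty, in which case $\R_+W:=\{0\}$.
\end{theorem}
{\bf Proof.} (i)$\Rightarrow$(ii). For $\tau\in T_0$ and $s>0$, we have
$$b(k,\tau)+\frac s2\,a(e_k)=\frac{a(\tau+se_k)-a(\tau)}{2s}\in\cc .$$
Letting $s\to0$, we obtain $b(k,\tau)\in\cc$.

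(ii)$\Rightarrow$(iii). By Lemma \ref{L-unique}, $b(k,\tau(j))\in\cc$ for all $k\in P$ and $j\in J$. Let $F\subset\cc$ be the cone generated by these functions and $\one$. Put
$$\Omega:=\{t\in T:\ S(j)\not\subset\supp t\ \ \forall j\in J\},\qquad W:=\operatorname{conv}\{a(t):t\in\Omega\}.$$
The set $\Omega$ is a union of faces of $T$, so $W$ is compact. Also $\Omega\cap T_0=\emptyset$.

We show that $a(t)\in\R_+W+F$ for all $t\in\R^p_+$, by induction on $|\supp t|$. This is clear if $\supp t$ contains none of the sets $S(j)$. Otherwise we can write $t=t'+\lambda\tau(j)$, where $\lambda>0$ and $t'\ge0$ has a smaller support than $t$. By (\ref{expand}), $a(t)-a(t')\in F$, and the claim follows. Thus $\cc=\R_+W+F$.

Suppose that $\sum_i\lambda_ia(t_i)+f=0$ with $\lambda_i>0$, $\sum_i\lambda_i=1$, $t_i\in\Omega$ and $f\in F$. Then $-a(t_1)\in\cc$, so $t_1\in T_0$, which is impossible. Hence $W\cap(-F)=\emptyset$.

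(iii)$\Rightarrow$(i). We may assume $W\neq\emptyset$. The distance $\kappa$ between $W$ and $-F$ is positive, and
\begin{equation}\label{coercive}
\|\mu w+f\|\ge\kappa\mu\qquad\forall\mu\ge0,\ w\in W,\ f\in F .
\end{equation}
Therefore, in a convergent sequence $\mu_\nu w_\nu+f_\nu$, the sequences $\mu_\nu$, $w_\nu$ and $f_\nu$ are bounded. Passing to a subsequence shows that the limit lies in $\R_+W+F$. $\Box$

\section{The complexity of uniform LP duality for copositive systems}\label{S-complexity}

\begin{theorem}\label{T-complexity}
\begin{enumerate}
\item[(a)] The problem $\ULD_1(\cop)$ is $\DeP$-complete.
\item[(b)] For every fixed $n\ge2$, the problem $\ULD_n(\cop)$ is $\PiP$-complete.
\item[(c)] The problem $\ULD(\cop)$ is $\PiP$-hard and belongs to $\mathrm{coNP}^{\exists\R}$.
\end{enumerate}
The hardness statements remain true for systems whose feasible set is a polytope with a given rational interior point.
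\end{theorem}

For the lower bounds, we encode an exponentially large family of linear inequalities by a small copositive constraint in two different ways. The dual problem can use every inequality in one encoding, and none of them in the other.

By a \emph{binary family} we mean a set of affine functions
$$\cl=\Bigl\{\ell_z:=\lambda_0+\sum_{i=1}^Nz_i\lambda_i:\ z\in Z\Bigr\},\qquad Z=\{z\in\{0,1\}^N:\ Ez=f\}.$$
It is specified by an integer matrix $E$, an integer vector $f$, and affine functions $\lambda_0,\dots,\lambda_N$ on $\R^n$ with integer coefficients. Given a box $B\subset\R^n$ with integer bounds, put
$$X(\cl):=\{x\in B:\ \ell(x)\ge0\ \ \forall\ell\in\cl\}.$$

\begin{proposition}\label{P-blocks}
Given $\cl$ and $B$, one can construct in polynomial time affine matrix functions $\ch(x)\in\mathcal S^{2N+2}$ and $\cv(x)\in\mathcal S^{2N+1}$ with the following properties.
\begin{enumerate}
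\item[(i)] For $x\in B$, the matrix $\ch(x)$ is copositive if and only if $x\in X(\cl)$. If $x\in X(\cl)$ and $r$ is a zero of $\ch(x)$, then the function $r^\top\ch(\cdot)\,r$ is identically zero.
\item[(ii)] Every $\ell\in\cl$ equals $t^\top\cv(\cdot)\,t$ for some $t\ge0$. The matrix $\cv(x)$ is copositive for $x\in X(\cl)$. It is strictly copositive if $x\in B$ and $\ell(x)>0$ for all $\ell\in\cl$.
\end{enumerate}
\end{proposition}
{\bf Proof.} For $t=(y,\bar y,\sigma)\in\R^N_+\times\R^N_+\times\R_+$, define
\begin{gather*}
Q(t):=\sum_{i=1}^N(y_i+\bar y_i-\sigma)^2+\sum_{i=1}^Ny_i\bar y_i+\|Ey-\sigma f\|^2,\\
h(x,t):=\sigma\lambda_0(x)+\sum_{i=1}^Ny_i\lambda_i(x),\qquad
g(x,t):=\sigma^2\lambda_0(x)+\sum_{i=1}^Ny_i(2\sigma-y_i)\lambda_i(x).
\end{gather*}
The zeros of $Q$ are $0$ and the positive multiples of the vectors $t_z=(z,e-z,1)$, $z\in Z$. At these vectors, $h(x,t_z)=g(x,t_z)=\ell_z(x)$.

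Choose integers $\Lambda,\eta\ge1$ of polynomial length such that $\sum_{i=0}^N|\lambda_i|\le\Lambda$ on $B$ and $\eta\ge1+2\|E_\rho\|_1$ for every row $E_\rho$ of $E$. Put $M=\Lambda(\eta^2+6)$. Define $\ch(x)$ and $\cv(x)$ as the matrices of the quadratic forms
\begin{equation}\label{forms}
(t,s)\mapsto 2s\,h(x,t)+M\bigl(Q(t)+s^2\bigr)\qquad\text{and}\qquad t\mapsto g(x,t)+MQ(t).
\end{equation}

Fix $t\ge0$ and put $\delta=\sqrt{Q(t)}$. Let $z_i=1$ if $y_i\ge\bar y_i$, and $z_i=0$ otherwise. We have $\min\{y_i,\bar y_i\}\le\delta$ and $|y_i+\bar y_i-\sigma|\le\delta$. We claim that
\begin{equation}\label{round}
|y_i-\sigma z_i|\le2\delta,\qquad |y_i(2\sigma-y_i)-\sigma^2z_i|\le5\delta^2 .
\end{equation}
If $z_i=1$, then $|y_i-\sigma|\le\bar y_i+\delta\le2\delta$, and the second expression equals $(y_i-\sigma)^2$. If $z_i=0$, then $y_i\le\delta$ and
$$-\delta^2\le y_i(2\sigma-y_i)\le y_i^2+2y_i\bar y_i+2y_i\delta\le5\delta^2 .$$
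This proves (\ref{round}). Moreover, if $z\notin Z$, then $|E_\rho z-f_\rho|\ge1$ for some row, and so
$$\sigma\le|E_\rho y-\sigma f_\rho|+2\delta\|E_\rho\|_1\le\eta\delta .$$

Now let $x\in X(\cl)$, and let $\ell_z$ be given by the same formula for all $z\in\{0,1\}^N$. Either $z\in Z$ and $\ell_z(x)\ge0$, or $\sigma\le\eta\delta$ and $\ell_z(x)\ge-\Lambda$. In both cases (\ref{round}) gives
$$h(x,t)\ge-\Lambda(\eta+2)\delta\ge-(M-1)\delta,\qquad g(x,t)\ge-\Lambda(\eta^2+5)\delta^2\ge-(M-1)\delta^2 .$$
Hence, for $s\ge0$, the two forms in (\ref{forms}) are bounded below by $Q(t)+s^2$ and by $Q(t)$, respectively. So both matrices are copositive.

A zero of $\ch(x)$ must satisfy $s=0$ and $Q(t)=0$, and there the first form vanishes for every $x$. If $\ell_z(x)<0$ for some $z\in Z$, the value $2s\ell_z(x)+Ms^2$ of the first form at $(t_z,s)$ is negative for small $s>0$. This proves (i).

Finally, $t_z^\top\cv(\cdot)\,t_z=\ell_z$, and a nonzero zero of $\cv(x)$ must be a multiple of some $t_z$ with $\ell_z(x)=0$. This proves (ii). $\Box$

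\begin{proposition}\label{P-combine}
Let $\cl$ and $\cl'$ be binary families such that $\cl'\subset\cl$ as sets of functions, and let $X(\cl)\ne\emptyset$. Let $\ch$ be constructed from $\cl$ and $\cv'$ from $\cl'$. Let $\cb(x)$ be the diagonal matrix of the $2n$ affine functions that define $B$. Then the copositive system with the matrix
\begin{equation}\label{system}
\ca(x):=\ch(x)\oplus\cv'(x)\oplus\cb(x)
\end{equation}
has the feasible set $X(\cl)$, and the following statements hold.
\begin{enumerate}
\item[(a)] If $X(\cl')=X(\cl)$, then the system yields uniform LP duality.
\item[(b)] Suppose that a nonconstant $\ell\in\cl$ vanishes at a point $x^*\in X(\cl)\cap\operatorname{int}B$ at which all functions of $\cl'$ are positive. Then the system does not yield uniform LP duality.
\end{enumerate}
\end{proposition}
{\bf Proof.} The description of the feasible set follows from Proposition \ref{P-blocks}, because $X(\cl)\subset X(\cl')$.

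(a) The cone $\cc$ contains $\one$, the functions of $\cl'$ and the functions that define $B$. By the Farkas lemma, it contains every affine function that is nonnegative on $X(\cl')=X$. It remains to apply Lemma \ref{L-basic}.

(b) The point $x^*$ minimizes $\ell$ on $X$. Under uniform LP duality, Lemma \ref{L-basic}(iii) would give $\ell=\sum_ia(t_i)$ with $t_i\ge0$. Each $t_i$ is then a zero of $\ca(x^*)$, and its three parts are zeros of the three blocks. The blocks $\cv'(x^*)$ and $\cb(x^*)$ are strictly copositive, so the last two parts are $0$. By Proposition \ref{P-blocks}(i), $a(t_i)$ is identically zero. Hence $\ell=0$, a contradiction. $\Box$

\medskip
{\bf Proof of Theorem \ref{T-complexity}.}

\emph{Upper bounds.} By Carath\'eodory's theorem, the elements of $\cc$ are the functions $\sum_{i=0}^na(t_i)+\mu\one$ with $t_i\in\R^p_+$ and $\mu\ge0$. Hence each of the statements
$$-\one\in\cc,\qquad T_0(S)\ne\emptyset,\qquad \exists\,\tau\in T_0(S):\ b(k,\tau)\in\cc$$
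says that a system of at most $2n+3$ equations of degree at most two has a nonnegative solution. For example, the third system is
$$e^\top\tau=1,\qquad a(\tau)+\sum_{i=0}^na(t_i)+\mu\one=0,\qquad b(k,\tau)=\sum_{i=0}^na(t_i')+\mu'\one,$$
where the coordinates of $\tau$ outside $S$ are deleted. These three statements are in $\exists\R$. For fixed $n$ they are in NP, by Proposition \ref{P-NP} of the Appendix.

By (\ref{yes}) and Theorem \ref{T-criterion}, the answer is negative if and only if either the first statement is true, or for some pair $(S,k)$ the second is true and the third is false. A nondeterministic algorithm can guess $(S,k)$ and make three oracle calls. This proves the upper bounds in (b) and (c). The upper bound in (a) is Proposition \ref{P-one} of the Appendix.

\smallskip
\emph{Lower bound for $n\ge2$.} It is $\PiP$-complete to decide, for a formula $\varphi$ in conjunctive normal form, whether
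\begin{equation}\label{qbf}
\forall u\in\{0,1\}^m\ \ \exists v\in\{0,1\}^{m'}:\ \ \varphi(u,v)
\end{equation}
holds \cite{Wrathall}. Put $\nu(u)=\sum_{i=1}^m2^{i-1}u_i$ and
$$\ell^\nu(x):=x_2-2\nu x_1+\nu^2=(x_2-x_1^2)+(x_1-\nu)^2 .$$
Define
$$\cl:=\{\ell^{\nu(u)}:\ u\in\{0,1\}^m\},\qquad\cl':=\{\ell^{\nu(u)}:\ \exists v\ \varphi(u,v)\}.$$

Both sets are binary families of polynomial size. Indeed, in binary variables the equations $u_i+u_j=2w_{ij}+w_{ij}'$ force $w_{ij}=u_iu_j$, and then $\nu(u)^2=\sum_{i,j}2^{i+j-2}w_{ij}$. A clause with $r$ literals is expressed by equating the sum of its literals to $1$ plus the sum of $r-1$ new binary variables.

Take $B=\{|x_1|\le2^m,\ |x_2|\le4^m\}$ and form the system (\ref{system}). Its feasible set is a polygon with the interior point $(0,1)$.

If (\ref{qbf}) is true, then $\cl'=\cl$, and Proposition \ref{P-combine}(a) gives uniform LP duality. If (\ref{qbf}) fails at $u$, put $\nu=\nu(u)$ and $x^*=(\nu,\nu^2)\in\operatorname{int}B$. Then $\ell^\nu(x^*)=0$, while $\ell^{\nu'}(x^*)\ge1$ for every integer $\nu'\ne\nu$. Since $\ell^\nu\notin\cl'$, Proposition \ref{P-combine}(b) shows that uniform LP duality fails.

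For $n>2$, add variables that are restricted only by the box, say to $[-1,1]$.

\smallskip
\emph{Lower bound for $n=1$.} Krentel \cite{Krentel} proved that it is $\DeP$-complete to decide whether a formula $\varphi(u)$ in conjunctive normal form is satisfiable and the largest value $\nu^*$ of $\nu(u)$ over its satisfying assignments is odd. We may assume that $\varphi$ is satisfiable. To arrange this, introduce a new most significant variable $u_*$, add the literal $\neg u_*$ to every clause, and add the clauses $u_*\vee\neg u_i$.

Take $B=[-2^m,2^m]$, where $m$ is the resulting number of variables, and
$$\cl:=\{x-\nu(u):\ \varphi(u)\},\qquad\cl':=\{x-\nu(u):\ \varphi(u),\ u_1=1\}.$$
The feasible set is $[\nu^*,2^m]$, and $2^m-\frac12$ is an interior point. If $\nu^*$ is odd, Proposition \ref{P-combine}(a) applies. If it is even, Proposition \ref{P-combine}(b) applies with $x^*=\nu^*$. $\Box$

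\begin{remark}
By Remark \ref{R-interior} and \cite[Lemma 3]{KTD}, all the systems above satisfy condition I) of \cite[Theorem 1]{KTD}. Thus condition II) alone is $\PiP$-hard for $n=2$. It cannot be replaced by a condition in NP, or by one in coNP, unless the polynomial hierarchy collapses. Short certificates in the real number model without machine constants, either for the property or for its failure, would imply $\mathrm{coNP}\subset\exists\R$.
\end{remark}

The hardness is not caused only by the requirement of dual attainment.

\begin{corollary}
For $n=3$, it is $\PiP$-hard to distinguish copositive systems that yield uniform LP duality from consistent copositive systems that have a finite positive duality gap for some cost vector.
\end{corollary}
{\bf Proof.} In the system constructed for $n=2$, replace the constant $M$ in the block $\ch$ by a new variable $x_3$, and append the $1\times1$ block $x_3-M$. The feasible set becomes $X(\cl)\times[M,\infty)$. If (\ref{qbf}) is true, then $\cc$ contains all the functions that define this polyhedron, and uniform LP duality holds.

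Suppose that (\ref{qbf}) fails at $u$. Put $\nu=\nu(u)$ and $c=(-2\nu,1,0)$, so that $Val({\bf P})=-\nu^2$. The block $\cb$ makes $({\bf D})$ feasible. Let $U=\sum_it_it_i^\top$ with $t_i\ge0$ be any feasible solution of $({\bf D})$. The equation $U\bullet A_3=0$ forces the last coordinate of each $t_i$ to vanish, and forces $Q=s=0$ on its first part. So only the blocks $\cv'$ and $\cb$ contribute to $U\bullet\ca(\cdot)$.

These two blocks are copositive at $x=(\nu,\nu^2-1,M)$, since $\ell^{\nu'}(x)=(\nu-\nu')^2-1\ge0$ for all integers $\nu'\ne\nu$. Therefore $-U\bullet A_0\le c^\top x=Val({\bf P})-1$. $\Box$

\section{Uniform LP duality for completely positive systems}\label{S-cp}

Proposition \ref{P-blocks}(i) hides a polyhedron from the dual problem. For copositive systems, finitely many linear inequalities always account for everything that is hidden \cite[proofs of Proposition 3 and Theorem 3]{KTD}. We now show that a completely positive system can hide an arbitrary completely positive constraint.

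\begin{proposition}\label{P-face}
Let $k\ge1$ and $q=9k^2+3k+1$. One can construct, in time polynomial in $k$, an integer matrix $U_0\in\cp^q$ and a matrix $G\in\{0,1\}^{q\times k}$ with the following properties.
\begin{enumerate}
\item[(a)] For $D\in\mathcal S^k$, we have $U_0+GDG^\top\in\cp^q$ if and only if $D\in\cp^k$.
\item[(b)] If $Y\in\cop^q$ and $Y\bullet U_0=0$, then $G^\top YG=0$.
\end{enumerate}
\end{proposition}
{\bf Proof.} We first build a graph. Start with a clique $V_0=\{1,\dots,3k\}$, partitioned into $k$ triples. For every pair $i<j$ in $V_0$, add a vertex $[ij]$ adjacent to $i$ and $j$. Denote the resulting vertex set by $V_1$. Now add a vertex $o$, and for each $v\in V_1$ add a vertex $v'$ adjacent to $v$ and $o$.

The graph has $2|V_1|+1=q$ vertices. Its maximal cliques are $V_0$, the triangles $\{i,j,[ij]\}$, and the pairs $\{v,v'\}$ and $\{v',o\}$.

Define $Y_0\in\mathcal S^q$ as follows. Its diagonal entries are $1$, and its entries at non-adjacent pairs are $2$. Its entries on the edges $\{v,v'\}$ and $\{v',o\}$ are $-1$. Its principal submatrix on $(i,j,[ij])$ is
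$$\begin{pmatrix}1&-\frac12&-\frac12\\-\frac12&1&-\frac12\\-\frac12&-\frac12&1\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}1&0&-\frac35\\0&1&-\frac45\\-\frac35&-\frac45&1\end{pmatrix},$$
according to whether or not $i$ and $j$ lie in the same triple.

The submatrix of $Y_0$ on every maximal clique is positive semidefinite. On a pair, its kernel is spanned by $(1,1)$. On a triangle, its kernel is spanned by $(1,1,1)$ or $(3,4,5)$, respectively. Let $\mathcal T\subset\R^q_+$ be the set of these kernel vectors, one for each of these pairs and triangles, extended by zeros. On $V_0$, the submatrix is a direct sum of $k$ copies of the first matrix above, and its kernel is spanned by the indicator vectors of the triples. Let these indicator vectors be the columns of $G$, and put
$$U_0:=\sum_{\tau\in\mathcal T}\tau\tau^\top .$$

If $u$ and $v$ are not adjacent, then $(e_u-e_v)^\top Y_0(e_u-e_v)=-2$. So the form $t^\top Y_0t$ is strictly concave in the direction $e_u-e_v$, and no minimizer of this form on the simplex has both $u$ and $v$ in its support. Hence every minimizer is supported on a clique. It follows that $Y_0$ is copositive, and that its zeros are exactly the nonnegative multiples of the vectors $\tau\in\mathcal T$ and the vectors $Gy$, $y\in\R^k_+$.

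(a) If $D\in\cp^k$, then $U_0+GDG^\top\in\cp^q$, since $G\ge0$. Conversely, suppose that $U_0+GDG^\top\in\cp^q$. This matrix is orthogonal to $Y_0$, because $Y_0\bullet U_0=0$ and $G^\top Y_0G=0$. So every vector in its completely positive decomposition is a zero of $Y_0$, and
$$U_0+GDG^\top=\sum_{\tau\in\mathcal T}\mu_\tau\tau\tau^\top+GD'G^\top\qquad\text{with }\mu_\tau\ge0,\ D'\in\cp^k .$$
Each $\tau\tau^\top$ has a nonzero entry outside $V_0\times V_0$ at which all the other terms vanish, namely $(i,[ij])$, $(v,v')$ or $(v',o)$. Hence $\mu_\tau=1$ for all $\tau$. Since $G$ has full column rank, $D=D'\in\cp^k$.

(b) Every $\tau\in\mathcal T$ is a zero of $Y$, so (\ref{zero}) applies to it. For the pairs we obtain
$$Y_{vv}=-Y_{vv'}=Y_{v'v'}=-Y_{v'o}=Y_{oo}\qquad\forall v\in V_1 .$$
Thus all diagonal entries of $Y$ equal one number $\lambda$, and $Y':=Y-\lambda Y_0$ has a zero diagonal.

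Consider a triangle with kernel vector $(\tau_1,\tau_2,\tau_3)$. Relations (\ref{zero}) hold for both $Y$ and $Y_0$. They give three homogeneous linear equations for the three off-diagonal entries of $Y'$ on this triangle, with determinant
$$\det\begin{pmatrix}\tau_2&\tau_3&0\\\tau_1&0&\tau_3\\0&\tau_1&\tau_2\end{pmatrix}=-2\tau_1\tau_2\tau_3\ne0 .$$
So these entries vanish. Every pair in $V_0$ lies in one of the triangles, and hence $Y'$ vanishes on $V_0\times V_0$. Therefore $G^\top YG=\lambda G^\top Y_0G=0$. $\Box$

\begin{remark}
The proof shows that the face of $\cp^q$ exposed by $Y_0$ is the direct sum of the polyhedral cone $F_0=\operatorname{cone}\{\tau\tau^\top:\tau\in\mathcal T\}$ and the copy $G\,\cp^k\,G^\top$ of $\cp^k$. So $F_0$ is a face of $\cp^q$. By (b), every exposed face that contains $F_0$ contains the whole sum.
\end{remark}

\begin{theorem}\label{T-hide}
Let $\ca(x)\in\cp^k$ and $\cb(x)\in\cp^l$ be systems in the same variables, with feasible sets $X_\ca$ and $X_\cb$. Suppose that $X:=X_\ca\cap X_\cb$ is nonempty and bounded. With $U_0$, $G$ and $q$ from Proposition \ref{P-face}, put
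$$\cd(x):=\bigl(U_0+G\ca(x)G^\top\bigr)\oplus\cb(x).$$
Then the system $\cd(x)\in\cp^{q+l}$ has the feasible set $X$, and the following statements hold.
\begin{enumerate}
\item[(i)] For every $c$, the dual problem for $\cd$ has a feasible solution of value $\min_{x\in X}c^\top x$ if and only if the dual problem for $\cb$ alone has one.
\item[(ii)] The system $\cd(x)\in\cp^{q+l}$ yields uniform LP duality if and only if $X_\cb\subset X_\ca$ and the system $\cb(x)\in\cp^l$ yields uniform LP duality.
\end{enumerate}
\end{theorem}
{\bf Proof.} The feasible set is $X$ by Proposition \ref{P-face}(a).

(i) Let $x^*$ minimize $c^\top x$ on $X$. Suppose that $Y\in\cop^{q+l}$ satisfies $Y\bullet\cd(x)=c^\top(x-x^*)$ for all $x$. Let $Y_1$ and $Y_2$ be the diagonal blocks of $Y$; they are copositive. At $x=x^*$ we get
$$Y_1\bullet U_0+Y_1\bullet G\ca(x^*)G^\top+Y_2\bullet\cb(x^*)=0 .$$
All three terms are nonnegative, so $Y_1\bullet U_0=0$. By Proposition \ref{P-face}(b), $G^\top Y_1G=0$. Hence
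\begin{equation}\label{onlyB}
Y_2\bullet\cb(x)=c^\top(x-x^*)\qquad\forall x\in\R^n .
\end{equation}
Conversely, if $Y_2\in\cop^l$ satisfies (\ref{onlyB}), then $Y=0\oplus Y_2$ is the required dual solution for $\cd$.

(ii) Suppose that $\cd$ yields uniform LP duality. Then (\ref{onlyB}) shows that, for every $c$, the inequality $c^\top x\ge\min_{y\in X}c^\top y$ is valid on $X_\cb$. Since $X$ is compact and convex, $X_\cb=X\subset X_\ca$. When $X_\cb=X$, statement (i) says that the two systems yield uniform LP duality simultaneously. $\Box$

\begin{corollary}\label{C-universal}
Let $X\ne\emptyset$ be a bounded feasible set of a system $\ca(x)\in\cp^k$. Then $X$ is the feasible set of a completely positive system of order $9k^2+3k+1$ with the following properties.
\begin{enumerate}
\item[(i)] For every $c\ne0$, the dual problem has no optimal solution.
\item[(ii)] Appending a block $\cb(x)\in\cp^l$ of constraints valid on $X$ can give uniform LP duality only if this block alone defines $X$. In particular, if $X$ is not a polytope, then no finite list of valid linear inequalities is sufficient.
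\end{enumerate}
Every nonempty compact spectrahedron is such a set $X$, for some $k$.
\end{corollary}
{\bf Proof.} Take the system $U_0+G\ca(x)G^\top\in\cp^q$. Statement (ii) follows from Theorem \ref{T-hide}(ii).

The proof of Theorem \ref{T-hide}(i), with no block $\cb$, shows that no dual feasible solution has value $Val({\bf P})$ when $c\ne0$. On the other hand, $X$ is compact. So for $\varepsilon>0$ the function $c^\top x-Val({\bf P})+\varepsilon$ lies in the interior of $\operatorname{cl}\cc$, and hence in $\cc$. Thus $Val({\bf D})=Val({\bf P})$, and (i) follows.

Now let $X=\{x:\mathcal R(x)\succeq0\}$ be compact. Scale $\mathcal R$ so that its trace is at most $1$ on $X$, and put $\ca(x)=ee^\top+(0\oplus\mathcal R(x))$, where $0$ is a $1\times1$ block. If $\ca(x)$ is completely positive, then its Schur complement $\mathcal R(x)$ is positive semidefinite. Conversely, for $x\in X$ write $0\oplus\mathcal R(x)=\sum_i\gamma_iv_iv_i^\top$ with $\|v_i\|=1$, $\gamma_i\ge0$ and $\sum_i\gamma_i\le1$. Then $e\pm v_i\ge0$, and
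$$\ca(x)=\Bigl(1-\sum_i\gamma_i\Bigr)ee^\top+\sum_i\frac{\gamma_i}2\bigl[(e+v_i)(e+v_i)^\top+(e-v_i)(e-v_i)^\top\bigr]$$
is completely positive. $\Box$

\begin{theorem}\label{T-real}
The problem $\ULD(\cp)$ is $\forall\R$-hard, even for systems whose feasible set is compact and has a given rational interior point.
\end{theorem}
{\bf Proof.} It is $\exists\R$-complete to decide whether finitely many integer polynomials $f_r$ of degree at most two have a common zero in the unit ball \cite{Schaefer}. After adding a slack variable for the ball constraint and making an affine substitution, we may ask for a common zero in $[0,1]^N$.

Mixed products can be removed by new variables $y_{ij}$ with $2y_{ij}=y_i+y_j$, since then $2y_iy_j=4y_{ij}^2-y_i^2-y_j^2$. So we assume that
$$f_r(y)=g_r(y_1,\dots,y_N,y_1^2,\dots,y_N^2),$$
where each $g_r$ is affine with integer coefficients. Let $\Lambda\ge1$ be an integer bounding the sum of the absolute values of the coefficients of each $g_r$.

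By \cite[Theorem 1]{JPT}, the minimum over $[0,1]^N$ of an integer polynomial of degree at most four is either zero or at least $2^{-2^{\beta}}$ in absolute value, where $\beta$ is an explicit polynomial in the input length. Applying this to $\sum_rf_r^2$, we obtain a polynomially bounded integer $d\ge1$ such that
\begin{equation}\label{gap}
y\in[0,1]^N,\ \ \max_r|f_r(y)|\le\Lambda\,2^{-2^d}\quad\Longrightarrow\quad\text{the $f_r$ have a common zero in }[0,1]^N .
\end{equation}

The variables of our system are $x=(y,w,s,h_1,\dots,h_d)$ with $y,w\in\R^N$. Put $h_0=1/8$. Let $X_\cb$ be the compact set defined by
$$0\le y_i\le1,\qquad y_i^2\le w_i\le2,\qquad|g_r(y,w)|\le s\le3\Lambda,\qquad h_{j-1}^2\le h_j\le\tfrac18\quad(j=1,\dots,d).$$
The matrix $\left(\begin{smallmatrix}1&\alpha\\\alpha&\gamma\end{smallmatrix}\right)$ is completely positive if and only if $\alpha\ge0$ and $\gamma\ge\alpha^2$. So $X_\cb$ is the feasible set of a block diagonal completely positive system $\cb$ with blocks of order one and two.

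At the point $\bar x$ with $y_i=\frac12$, $w_i=1$, $s=\frac52\Lambda$ and $h_j=\frac1{16}$ for $j\ge1$, every block lies in the interior of its cone. The Slater condition for the product of these cones gives optimal dual multipliers for every cost vector, and their direct sum is copositive. Hence $\cb$ yields uniform LP duality.

Next, put $v=(y,h_0,\dots,h_{d-1})$ and $\omega=s+\sum_iw_i+\sum_{j=1}^dh_j-h_d/4$, and define
$$\ca(x):=\begin{pmatrix}\omega&v^\top\\v&I\end{pmatrix},\qquad
\Phi:=\omega-\|v\|^2=s+\sum_{i=1}^N(w_i-y_i^2)+\sum_{j=1}^d(h_j-h_{j-1}^2)-\frac{h_d}4 .$$
Numbering the rows from $0$, we have $\ca(x)=\Phi\,e_0e_0^\top+\sum_i(v_ie_0+e_i)(v_ie_0+e_i)^\top$. Thus $\ca(x)$ is completely positive if and only if $v\ge0$ and $\Phi\ge0$. In particular, $\bar x$ is an interior point of $X_\ca\cap X_\cb$.

Since $v\ge0$ on $X_\cb$, Theorem \ref{T-hide}(ii) shows that the system $\cd$ yields uniform LP duality if and only if $\Phi\ge0$ on $X_\cb$. It remains to prove that this holds if and only if the $f_r$ have no common zero in $[0,1]^N$.

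If $y$ is a common zero, take $w_i=y_i^2$, $s=0$ and $h_j=h_{j-1}^2$. This point lies in $X_\cb$, and $\Phi=-h_d/4<0$.

Conversely, let $\Phi<0$ at a point of $X_\cb$, and put $\eta=h_d/4$. All the other terms of $\Phi$ are nonnegative, so
$$0<\eta\le\tfrac1{32},\qquad s+\sum_i(w_i-y_i^2)<\eta,\qquad h_j<h_{j-1}^2+\eta\quad(j=1,\dots,d).$$
Define $\rho_0=1/8$ and $\rho_j=2\rho_{j-1}^2$, so that $\rho_j=\frac12\,4^{-2^j}$. We have $h_j\le\max\{\rho_j,2\eta\}$ for all $j$, by induction:
$$h_j\le2\max\{h_{j-1}^2,\eta\}\le\max\{\rho_j,\,8\eta^2,\,2\eta\}=\max\{\rho_j,2\eta\}.$$
Since $h_d=4\eta>2\eta$, it follows that $\eta<h_d\le\rho_d\le2^{-2^d}$. Hence
$$|f_r(y)|\le|g_r(y,w)|+\Lambda\sum_i(w_i-y_i^2)\le\Lambda\eta\le\Lambda\,2^{-2^d},$$
and (\ref{gap}) gives a common zero. $\Box$

\section{Examples}\label{S-examples}

{\bf Example 1.} We apply Theorem \ref{T-criterion} to Example 1 of \cite{KTD}. There, with a constant $\alpha>0$,
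$$a(t)=(\alpha-x_2)t_1^2-x_1t_2^2-2x_2t_2t_3 .$$
Since $a(e_3)=0$, we have $T_0(\{3\})=\{e_3\}$. Also $b(2,e_3)=-x_2$. In a representation $-x_2=\sum_ia(t_i)+\mu\one$, the coefficient of $x_1$ forces the second coordinate of every $t_i$ to vanish. The constant term does the same for the first coordinate. Then all $a(t_i)$ are zero, which is impossible. So the single test $S=\{3\}$, $k=2$ shows that uniform LP duality fails.

\medskip
{\bf Example 2.} Take the family $\cl$ and the box $B$ from the proof of Theorem \ref{T-complexity} for $n=2$, and consider the copositive system with the matrix $\ch(x)\oplus\cb(x)$. It has order $4m^2+2m+6$. Suppose that some valid linear inequalities are appended and that uniform LP duality results.

As in Proposition \ref{P-combine}(b), for each $\nu\in\{0,\dots,2^m-1\}$ some nonzero appended function must vanish at $(\nu,\nu^2)$. This point lies in the relative interior of an edge of $X$, so the function is a positive multiple of $\ell^\nu$. Thus at least $2^m$ inequalities are needed. The finite repair of \cite{KTD} can therefore require $2^{\Omega(\sqrt p)}$ inequalities, already in the plane.

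\medskip
{\bf Example 3.} The system
$$\begin{pmatrix}1+x_1&x_2\\x_2&1-x_1\end{pmatrix}\in\cp^2$$
defines the half-disc $\{x_1^2+x_2^2\le1,\ x_2\ge0\}$. Corollary \ref{C-universal} gives a completely positive system of order $43$ in two variables with the same feasible set. Its dual problem has no optimal solution for any $c\ne0$, and no finite list of valid linear inequalities restores uniform LP duality. By Remark \ref{R-interior}, it nevertheless satisfies Pataki's condition.

\section{On the relationship with error bounds}\label{S-error}

For a copositive system, define the residual
$$\res(x):=\max\Bigl\{0,\ \max_{t\in T}\,\bigl(-t^\top\ca(x)t\bigr)\Bigr\}.$$
The system has a \emph{Lipschitz error bound} if, for some constant $\kappa$,
$$\dist(x,X)\le\kappa\res(x)\qquad\forall x\in\R^n .$$
It is well known that error bounds produce dual multipliers. For general convex constraints the converse is false; see \cite{BBT}. Theorem \ref{T-criterion} gives the converse in the copositive case.

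\begin{theorem}\label{T-error}
A copositive system with a nonempty bounded feasible set yields uniform LP duality if and only if it has a Lipschitz error bound. Consequently, among such systems with rational data, deciding the existence of a Lipschitz error bound is $\DeP$-complete for $n=1$ and $\PiP$-complete for every fixed $n\ge2$.
\end{theorem}
{\bf Proof.} Suppose that the system yields uniform LP duality, and write $\cc=\R_+W+F$ as in Theorem \ref{T-criterion}(iii). Every $w\in W$ satisfies $w\ge-\res$ pointwise. Each of the finitely many generators of $F$ belongs to $\cc$, and so is bounded below by a fixed multiple of $-\res$.

Let $\ell=\mu w+f\in\cc$. By (\ref{coercive}), $\mu$ and $\|f\|$ are at most a constant times $\|\ell\|$. The same holds for the coefficients of $f$ when it is written as a nonnegative combination of linearly independent generators of $F$. Hence there is a constant $\kappa_1$ such that
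$$\ell(x)\ge-\kappa_1\|\ell\|\res(x)\qquad\forall\ell\in\cc,\ x\in\R^n .$$
For $x\notin X$, let $\bar x$ be its projection onto $X$, and take
$$\ell(y)=(\bar x-x)^\top(y-\bar x)/\|\bar x-x\| .$$
This function is nonnegative on $X$, so it belongs to $\cc$. Moreover, $\ell(x)=-\dist(x,X)$ and $\|\ell\|\le1+\max_{y\in X}\|y\|$. The error bound follows.

Conversely, suppose that the error bound holds, and let $x^*$ minimize $c^\top x$ on $X$. Then $x^*$ minimizes $c^\top x+\kappa\|c\|\res(x)$ on $\R^n$. The subdifferential of $\res$ at $x^*$ is the convex hull of $0$ and the gradients of the functions $-a(t)$, taken over those $t\in T$ for which $a(t)$ vanishes at $x^*$. Hence $c^\top(x-x^*)$ is a nonnegative combination of these functions $a(t)$, and Lemma \ref{L-basic}(iii) applies.

The last assertion follows from Theorem \ref{T-complexity}, whose hard instances have nonempty bounded feasible sets. $\Box$

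\section{Conclusions}\label{S-concl}

For every fixed number of variables, we have determined the complexity of uniform LP duality for copositive systems. The problem is $\DeP$-complete on the line and $\PiP$-complete from the plane on. This holds even for full-dimensional feasible sets, where every semidefinite system has the property. The finiteness established in \cite{KTD} does not pass to the dual cone: a completely positive system can hide an arbitrary compact spectrahedron from its dual problem.

When the number of variables is part of the input, we have not obtained completeness results. The copositive problem is then $\PiP$-hard and lies in $\mathrm{coNP}^{\exists\R}$, and the completely positive problem is $\forall\R$-hard. Their exact complexity remains open.

\appendix
\section{Appendix}

\begin{proposition}\label{P-NP}
Fix $r$. The following problem is in NP. Given rational polynomials $Q_1,\dots,Q_r$ of degree at most two in any number of variables $z$, and densely encoded rational polynomials $\phi_1,\dots,\phi_s$ in $r$ variables, decide whether there exists $z\ge0$ with $\phi_i(Q_1(z),\dots,Q_r(z))=0$ for all $i$.
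\end{proposition}
{\bf Proof.} Put $\phi=\sum_i\phi_i^2$ and $Q=(Q_1,\dots,Q_r)$. We use the theorem of Grigoriev and Pasechnik \cite[Theorem 1.2]{GP}. For fixed $r$, it computes in polynomial time real univariate representations of a set of points that meets every connected component of $\{z:\phi(Q(z))=0\}$. The signs of the coordinates of these points can be determined in polynomial time \cite[Chapter 10]{BPR}.

The algorithm guesses a set $S$ of coordinates and sets the others to zero. It computes sample points of the resulting algebraic set in $\R^S$, and accepts if one of them is nonnegative. If it accepts, a nonnegative solution exists.

Conversely, take a nonnegative solution whose support $S$ is minimal by inclusion. Its connected component in $\R^S$ does not meet the boundary of $\R^S_+$, since a boundary point would be a nonnegative solution with a smaller support. So the whole component lies in $\R^S_+$, and its sample point is accepted. $\Box$

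\begin{proposition}\label{P-one}
The problem $\ULD_1(\cop)$ belongs to $\DeP$.
\end{proposition}
{\bf Proof.} Put $a_i(t)=t^\top A_it$ for $i=0,1$. For $\varepsilon=\pm1$, let
$$\alpha_\varepsilon:=\inf\{a_0(t):\ t\ge0,\ a_1(t)=\varepsilon\}.$$
We claim that (\ref{yes}) holds if and only if $-\one\notin\cc$ and each of the two infima is either attained or taken over the empty set.

If the latter conditions hold, then $\cc$ is generated by $\one$ and at most two functions $\alpha_\varepsilon+\varepsilon x$. So $\cc$ is closed.

Conversely, assume (\ref{yes}), and let the set defining $\alpha_\varepsilon$ be nonempty. Then $X$ is a nonempty interval, $\alpha_\varepsilon$ is finite, and $\alpha_\varepsilon+\varepsilon x$ is nonnegative on $X$ and vanishes at an endpoint $x^*\in X$. Hence $\alpha_\varepsilon+\varepsilon x=\sum_ia(t_i)+\mu\one$ with $t_i\ge0$ and $\mu\ge0$. All the summands vanish at $x^*$, and $\varepsilon a_1(t_i)>0$ for some $i$. A multiple of this $t_i$ attains the infimum. The claim is proved.

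By Proposition \ref{P-NP}, one call to an NP oracle decides whether $-\one\in\cc$, and one call decides whether a defining set is empty. By symmetry, it remains to decide whether $\alpha:=\alpha_1$ is attained. Let $R$ be the set of real roots of those minors of $A_0-\theta A_1$ that do not vanish identically as polynomials in $\theta$.

We first show that if $\alpha$ is attained, then $\alpha\in R$. Let it be attained at $t$, and put $S=\supp t$ and $H(\theta)=(A_0-\theta A_1)_{SS}$. By homogeneity, the form $a_0-\alpha a_1$ is nonnegative at all nonnegative vectors near $t$, and it vanishes at $t$. So $H(\alpha)t_S=0$.

Suppose that the rank of $H(\theta)$ attains its maximum at $\theta=\alpha$. Then the rank is constant near $\alpha$, and there is a smooth curve $t(\theta)\in\ker H(\theta)$ with $t(\alpha)=t_S$. Differentiating $H(\theta)t(\theta)=0$ at $\alpha$ and multiplying by $t_S^\top$ gives $a_1(t)=0$, a contradiction. So the rank drops at $\alpha$, and $\alpha\in R$.

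After clearing denominators, the minors are integer polynomials of degree at most $p$ with coefficients of polynomial length. Apply the standard root bounds \cite[Chapter 10]{BPR} to products of two minors. They give a polynomially bounded $\beta$ such that $R\subset(-2^\beta,2^\beta)$ and distinct elements of $R$ differ by more than $2^{-\beta}$.

For rational $\gamma$, the question whether some $t\ge0$ satisfies $a_1(t)=1$ and $a_0(t)\le\gamma$ is in NP. Bisection with these queries has one of two outcomes. Either it shows that $\alpha\notin(-2^\beta,2^\beta)$, and then $\alpha$ is not attained. Or it gives a closed interval $I\ni\alpha$ of length at most $2^{-\beta}$, which contains at most one element of $R$. In the second case we ask two more questions:
\begin{enumerate}
\item[1)] Do there exist $\theta\in I\cap R$ and $t\ge0$ with $a_1(t)=1$ and $a_0(t)=\theta$?
\item[2)] Do there exist $\theta\in I\cap R$ and $t\ge0$ with $a_1(t)=1$ and $a_0(t)<\theta$?
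\end{enumerate}
The infimum is attained if and only if the first answer is yes and the second is no.

Both questions are in NP. Guess the minor, express $\theta\in I$ by two nonnegative slack variables, and write the strict inequality as $s\,(\theta-a_0(t))=1$ with $s\ge0$. Then Proposition \ref{P-NP} applies. $\Box$

\end{document}
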